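# The Exact Almost-Sure Rate of Reinforcement Learning under Percentile Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learned under a risk constraint should end up satisfying it, and should give up as little performance as possible in doing so. We determine how little, for finite Markov decision processes (MDPs) with any number of chance and conditional value-at-risk (CVaR) constraints and a prescribed policy class. For one such constraint, Chow, Ghavamzadeh, Janson and Pavone give almost sure convergence to a locally optimal policy, with no rate and with feasibility only in the limit. We give a model-based algorithm that converges almost surely to the globally optimal policies of the class, without strict feasibility. For subanalytic classes, such as Boltzmann policies, and outside a null set of instances, its policies are exactly feasible from some episode on. Their excess cost after $k$ episodes, divided by $\sqrt{2\log\log k/k}$, has limit superior equal to an explicit constant. We then prove that no learner attains a smaller constant on a set of instances of positive measure. The algorithm calls a planner on the estimated model, so the results concern samples rather than running time.

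## 1. Introduction

A risk constraint limits how often, or how badly, a policy may fail. A learner that does not know the dynamics must keep a margin from such a constraint, and the margin costs performance. This paper computes the smallest possible cost.

*Percentile-constrained MDPs:* Chow et al. (2018) minimize an expected cumulative cost over a parameterized policy class, subject to a CVaR or chance constraint on a second cumulative cost. Their main result, Theorem 7, states that a three-time-scale policy gradient method converges almost surely to a locally optimal policy, assuming smoothness and strict feasibility. Prashanth (2014) gives a related result. A local optimum can be almost as costly as the worst policy (Section 6), and convergence does not imply that any iterate is feasible.

*Global and finite-sample guarantees:* Montenegro et al. (2024) prove global last-iterate convergence under gradient domination. Lee et al. (2025) treat risk constraints on per-step costs. Near-minimax bounds are known for expected-cost constraints (Vaswani et al., 2022; Liu et al., 2026) and for the unconstrained CVaR objective (Wang et al., 2023; Chen, 2026). The closest recent work is that of Lu and Yi (2026) on chance constraints. With a generative model and a planning oracle, they return a feasible policy that competes with policies having a prescribed safety margin. These are bounds in expectation or at fixed confidence, and none identifies the almost-sure rate.

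*Exact feasibility and paper contributions:* Write $\varphi_k=\sqrt{2\log\log k/k}$. In the model of Chow et al., extended to several constraints, we prove the following.

1. **Global convergence.** For every compact policy class and every feasible instance, Algorithm 1 converges almost surely to the set of global optima.
2. **Exact feasibility.** For subanalytic classes, only finitely many of its policies are infeasible, provided the optimal value does not jump at the given budget. With one constraint and unrestricted policies, a small modification removes this proviso.
3. **Exact rate.** Outside a null set of instances, the excess cost divided by $\varphi_k$ has limit superior $\kappa$. The constant $\kappa$ combines the Lagrange multipliers with an optimal exploration design.
4. **Optimality.** On almost every instance, every learner either violates a constraint infinitely often or has limit superior at least $\kappa$.

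To our knowledge, items 3 and 4 are new even for expected-cost constraints. Our results are asymptotic and do not subsume finite-sample bounds. Algorithm 1 also needs more computation per episode than a gradient step.

Several ingredients are borrowed. Linearizing an estimated program is classical (Shapiro, 1991; see Duchi and Ruan, 2021, for efficiency theory). Margins proportional to a standard error appear in Lam (2019), and iterated-logarithm confidence sequences in Darling and Robbins (1967). Tracking an estimated design follows Garivier and Kaufmann (2016) and, for policy evaluation, Mukherjee et al. (2022). Drusvyatskiy et al. (2016) derive generic regularity from tame geometry. Our lower bound develops the multi-scale change of measure of Farrell (1964), and averages over instances as in Le Cam (1953).

Section 2 states the problem and defines $\kappa$. Section 3 presents the algorithm and the main theorem, which is proved in Appendix A. Section 4 gives the lower bound, which is proved in Appendix B. Section 5 treats on-policy learning, Section 6 gives examples, and Section 7 concludes.

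## 2. Preliminaries

### 2.1 Notation

We consider a finite MDP with initial state $x^0$ and an absorbing target state. The first assumption is that of Chow et al.

**Assumption 1.** The time to reach the target is almost surely bounded, uniformly over stationary policies and initial states.

Under the uniform policy, a cycle could be repeated arbitrarily often with positive probability. The graph of possible transitions is therefore acyclic, and an episode visits each state-action pair $e=(x,a)$ at most once. We discard unreachable states and fix this graph.

Let $\mathcal P$ be the set of kernels $P=(P_{e,y})$ whose support is the graph. It is a product of open simplices and carries Lebesgue measure. The learner knows the graph and the costs, but not $P$. This is only a convenience, since uniform exploration reveals the graph and the costs in finite time almost surely.

Let $\Xi$ be the finite set of trajectories. A trajectory $\xi$ has a cost $G(\xi)$ and constraint costs $J_1(\xi),\dots,J_q(\xi)$, for example discounted sums. We identify a history-dependent randomized policy with the vector $\mu\in\mathbb R^\Xi$, where $\mu(\xi)$ is the product of its action probabilities along $\xi$. Then $\xi$ has probability $\mu(\xi)P(\xi)$, where $P(\xi)$ is the product of the transition probabilities.

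**Assumption 2.** The policy class $\Pi\subset\mathbb R^\Xi$ is compact.

This covers every class $\{\mu_\theta:\theta\in\Theta\}$ allowed by Chow et al. For rates we also ask that $\Pi$ be *subanalytic*, by which we always mean globally subanalytic. Examples are all policies, all stationary policies, and the image of a box under an analytic parameterization, such as the Boltzmann policies in their experiments.

The *occupancy* of a policy is the vector $d$ in which $d_e$ is the probability of visiting $e$. The occupancies of all policies form a compact convex set $\mathcal D(P)$, and each is attained by a stationary policy (Altman, 1999).

A *tangent vector* $u=(u_{e,y})$ has rows that sum to zero. For an array $g=(g_{e,y})$, let $\bar g_e$ and $\mathrm{Var}_e(g)$ be the mean and variance of row $e$ under $P$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, put

$$\|g\|_{P,d}^2=\sum_e\frac{\mathrm{Var}_e(g)}{d_e},\qquad |u|_{P,d}^2=\sum_e d_e\sum_y\frac{u_{e,y}^2}{P_{e,y}}.$$

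For $d>0$, the Cauchy–Schwarz inequality gives

$$\langle g,u\rangle\le\|g\|_{P,d}\,|u|_{P,d},\tag{1}$$

with equality when $u_{e,y}$ is a positive multiple of $P_{e,y}(g_{e,y}-\bar g_e)/d_e$. Gradients in $P$ are paired only with tangent vectors, so we identify arrays that differ by row constants. The plain norm $|\cdot|$ is Euclidean.

### 2.2 Problem Statement

Let $V(\mu,P)=\mathbb E[G]$. Each risk $R_i(\mu,P)$ is either $\mathrm{CVaR}_{\alpha_i}(J_i)$ or $\mathbb P(J_i\ge\alpha_i)$. For a budget $\beta\in\mathbb R^q$, the problem is

$$v(P,\beta)=\min\{V(\mu,P):\ \mu\in\Pi,\ R_i(\mu,P)\le\beta_i\text{ for all }i\}.\tag{2}$$

Let $\mathrm{Opt}(P,\beta)$ be its set of minimizers. An instance $(P,\beta)$ is *feasible* if $v(P,\beta)<\infty$. A feasible instance is *stable* if $v(P,\beta-t\mathbf 1)\to v(P,\beta)$ as $t\downarrow0$.

A *learner* chooses an arbitrary behavior policy for each episode and observes the trajectory. After $k$ episodes it outputs a policy $\mu_k\in\Pi$. Its rules are measurable and may be randomized. We write $N_k(e)$ and $N_k(e,y)$ for the visit and transition counts.

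### 2.3 Multipliers and the Rate Constant

By Rockafellar and Uryasev (2002), a CVaR can be written as

$$R_i=\min_{\nu_i}H_{i,\nu_i},\qquad H_{i,\nu_i}(\mu,P)=\nu_i+\frac{\mathbb E(J_i-\nu_i)^+}{1-\alpha_i},$$

where $\nu_i$ ranges over the finitely many values of $J_i$. A chance constraint has the same form with a single function $H_{i,\nu_i}=R_i$, as does an expected-cost constraint. In every case $V$ and $H_{i,\nu_i}$ are polynomials in $(\mu,P)$.

For $z=(\mu,\nu_1,\dots,\nu_q)$, write $H_i(z,P)=H_{i,\nu_i}(\mu,P)$ and $g_i(z,P)=\nabla_PH_i(z,P)$. Let $Z^*(P,\beta)$ be the compact set of $z$ with $\mu\in\Pi$, $H(z,P)\le\beta$ and $V(\mu,P)=v(P,\beta)$. Where $v$ is differentiable, define the multipliers $\lambda=-\nabla_\beta v\ge0$.

The next lemma is an envelope identity (compare Milgrom and Segal, 2002). It needs neither convexity nor a saddle point.

**Lemma 1.** *If $v$ is finite near $(P,\beta)$ and differentiable there, then every $z=(\mu,\nu)\in Z^*(P,\beta)$ satisfies*

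$$\nabla_Pv(P,\beta)=\nabla_PV(\mu,P)+\sum_i\lambda_ig_i(z,P).\tag{3}$$

*If $\lambda_i>0$, then $g_i(z,P)$ is the same for all $z\in Z^*(P,\beta)$ with the same $\mu$.*

*Proof.* Under $P'$, the policy $\mu$ is feasible for the budget $\beta'=\beta+H(z,P')-H(z,P)$. Thus $V(\mu,P')\ge v(P',\beta')$, with equality at $P'=P$. Differentiating at $P$ gives (3). For the second claim, exchange only the $i$th threshold between two such points and subtract the two identities. ∎

**Definition 2.** At such a point, put

$$K(z,d)=\sum_i\|\lambda_ig_i(z,P)\|_{P,d}+\Big\|\sum_i\lambda_ig_i(z,P)\Big\|_{P,d},\qquad \kappa(P,\beta)=\min_{z\in Z^*(P,\beta),\ d\in\mathcal D(P)}K(z,d).$$

The minimum exists because $K$ is lower semicontinuous. It is finite because the uniform policy has positive occupancy. The first term of $K$ pays for one safety margin per constraint. The second pays for estimation errors that make the learner more cautious than necessary. With one constraint, $K=2\|\lambda g\|_{P,d}$.

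A *planner* is a measurable map that assigns to each feasible $(P,b)$ a point $z(P,b)\in Z^*(P,b)$ and a design $d(P,b)\in\mathcal D(P)$. It is *efficient* if this pair minimizes $K$ wherever $v$ is differentiable. An instance is *regular* if, on a neighborhood of it, $v$ is finite and $C^2$ and the planner is $C^1$. Regular instances are stable.

**Lemma 3.** *If $\Pi$ is subanalytic, an efficient subanalytic planner exists. For any subanalytic planner, the feasible instances that are not regular lie in a closed null subset of $\mathcal P\times\mathbb R^q$. If $q=1$, then for every $P$ only finitely many feasible budgets are unstable.*

## 3. A Certified Plug-in Algorithm

The algorithm solves the estimated problem with a slightly reduced budget and tests the solution against its own standard errors. Two fallbacks handle irregular instances. Put

$$\ell_k=\log\log k,\qquad r_k=\sqrt{(2\ell_k+\sqrt{\ell_k})/k},$$

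so that $r_k/\varphi_k\to1$.

**Algorithm 1.** Play the first 16 episodes arbitrarily. After episode $k\ge16$, do the following.

1. **Estimate.** Let $\hat P_{e,y}$ be proportional to $N_k(e,y)+1$ on the successors of $e$. Let $\hat d_e=\max\{1,N_k(e)\}/k$.
2. **Margins.** Define $w_i(z)=r_k\|g_i(z,\hat P)\|_{\hat P,\hat d}+k^{-2/3}$. Call $z$ *certified* if $H(z,\hat P)+w(z)\le\beta$.
3. **Candidates.** Whenever they are defined, compute $z^0=z(\hat P,\beta)$ and
$$z^1=z\big(\hat P,\beta-w(z^0)-k^{-2/3}\mathbf 1\big),\qquad z^2=z\big(\hat P,\beta-k^{-1/3}\mathbf 1\big),\qquad z^3=z\big(\hat P,\beta+k^{-1/3}\mathbf 1\big).$$
4. **Output.** Let $\mu_k$ be the policy of the first of $z^1,z^2$ that is certified and has estimated cost at most $v(\hat P,\beta+k^{-1/3}\mathbf 1)+1/\log k$. If neither qualifies, use $z^3$. If that is undefined too, use any policy in $\Pi$.
5. **Explore.** With probability $1/\log k$, or if $d(\hat P,\beta)$ is undefined, play the uniform policy. Otherwise play a stationary policy whose occupancy under $\hat P$ is $d(\hat P,\beta)$.

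**Theorem 4.** *Let Assumptions 1 and 2 hold and let $(P,\beta)$ be feasible. The outputs of Algorithm 1 satisfy the following almost surely.*

*(a) The distance from $\mu_k$ to $\mathrm{Opt}(P,\beta)$ tends to zero.*

*(b) If $\Pi$ is subanalytic and the instance is stable, then $\mu_k$ satisfies every constraint of (2) for all large $k$.*

*(c) Suppose the instance is regular, and let $z^*=(\mu^*,\nu^*)$ and $d^*$ be the planner's output at $(P,\beta)$. Then $\mu_k$ is feasible for all large $k$, $\mu_k\to\mu^*$, and*

$$\limsup_{k\to\infty}\frac{V(\mu_k,P)-v(P,\beta)}{\sqrt{2\log\log k/k}}\le K(z^*,d^*).$$

*For an efficient planner, the right side equals $\kappa(P,\beta)$.*

The proof in Appendix A has three parts.

1. The true kernel eventually lies in an ellipsoid of radius $r_k$ around $\hat P$. The radius has the one-dimensional iterated-logarithm constant, although the dimension is arbitrary and sampling is adaptive.
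2. Hence every certified point is feasible, however it was selected.
3. At a regular instance, $z^1$ is eventually chosen, and (3) splits its excess cost into the two terms of $K$.

For a single constraint over all policies, no feasible instance needs to be excluded from (b).

**Corollary 5.** *Let $q=1$ and let $\Pi$ contain all policies. In Step 4, replace $z^3$ by a deterministic policy of least estimated cost among those with $R_1(\cdot,\hat P)\le\beta+k^{-1/3}$. Then, on every feasible instance, almost surely (a) holds and $\mu_k$ is feasible for all large $k$. Part (c) is unchanged.*

*Remark on computation.* Suppose $\Pi$ contains all policies and the costs are additive. For each $\nu$, the planning problem is a linear program on the MDP augmented with time and accumulated constraint costs (Altman, 1999; Bäuerle and Ott, 2011). Minimizing $K(z,\cdot)$ is a convex program. The resulting pair minimizes $K$ whenever the optimal policy is unique. For a general parameterized class, the planner is a global optimization oracle, and we make no claim about its running time.

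## 4. A Matching Lower Bound

**Theorem 6.** *Let Assumptions 1 and 2 hold, and fix $\beta$ and any learner. For Lebesgue-almost every $P$ such that $v$ is finite and $C^1$ near $(P,\beta)$, the following holds with probability one. Either $\mu_k$ is infeasible for infinitely many $k$, or*

$$\limsup_{k\to\infty}\frac{V(\mu_k,P)-v(P,\beta)}{\sqrt{2\log\log k/k}}\ge\kappa(P,\beta).$$

For a subanalytic class, Lemma 3 and Fubini's theorem show that Theorems 4(c) and 6 both apply for almost every $\beta$ and almost every feasible $P$. With an efficient subanalytic planner, the limit superior of Algorithm 1 then equals $\kappa$, and no eventually feasible learner does better.

The proof in Appendix B proceeds as follows.

1. A policy that beats $\kappa$ is too close either to a constraint or to its claimed cost bound. It therefore fails under a nearby kernel.
2. After $j!$ episodes, that kernel has likelihood ratio at least $1/j$, and all earlier outputs still look acceptable under it.
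3. The events "the first failure occurs at time $j!$" are disjoint. After averaging over kernels, their probabilities would dominate a multiple of the harmonic series.

The null set cannot be removed. A learner may single out one kernel $P^\circ$ and output an optimal policy for it whenever $|\hat P-P^\circ|\le k^{-1/3}$.

## 5. Extension to On-Policy Learning

The policy gradient method of Chow et al. executes its own iterates. Algorithm 1 can do the same. Write $d^\mu$ for the occupancy of $\mu$ under $P$.

**Theorem 7.** *Suppose $\mu(\xi)>0$ for all $\mu\in\Pi$ and $\xi\in\Xi$, as for Boltzmann policies. Replace Step 5 by executing $\mu_k$. Then Theorem 4 holds for the executed policies, with $K(z^*,d^{\mu^*})$ as the constant in (c).*

*Conversely, for learners that execute their outputs, Theorem 6 holds with $K(z^*,d^{\mu^*})$ in place of $\kappa$, for almost every $P$ at which, in addition, the optimal policy is unique.*

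In particular, at regular instances only finitely many training episodes use an infeasible policy. The proof is in Appendix B.2.

## 6. Examples

Each example has a single decision between actions $a$ and $b$. Action $a$ costs 1, action $b$ costs 0, and $\theta$ is the probability of choosing $b$.

### 6.1 A Poor Local Optimum

Under $a$, let $J=1$ with probability $1/8$ and $J=0$ otherwise. Under $b$, let $J=1/2$. Then

$$\mathrm{CVaR}_{3/4}(J)=\min\{1/2+3\theta/2,\ 1/2+(1-\theta)/4\}.$$

For $\beta=0.55$, the feasible set is $[0,1/30]\cup[4/5,1]$, and both pieces contain strictly feasible points. The local optimum $\theta=1/30$ costs $29/30$. The global optimum costs 0.

### 6.2 An Explicit Constant

Under $a$, let $J=0$. Under $b$, let $J$ be Bernoulli with unknown mean $p$. Impose $\mathbb P(J\ge1)\le\beta$ with $0<\beta<p$. Then $\theta^*=\beta/p$ and $\lambda=1/p$, and the best design always plays $b$. Hence

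$$\kappa=\frac{2\beta\sqrt{p(1-p)}}{p^2}.$$

On-policy learning multiplies this constant by $\sqrt{p/\beta}$. A CVaR constraint at level $\alpha$ with budget $\beta'<1$ gives the same formulas with $\beta=(1-\alpha)\beta'$.

### 6.3 Two Constraints without Stability

In the previous model, take $p>1/4$ and require both $\mathbb P(J\ge1)\le1/4$ and $\mathbb P(1-J\ge1)\le3/4$. Feasibility now means $\theta p=1/4$, so each output is feasible for at most one $p$. By Fubini's theorem, for almost every $p$, a given learner almost surely never outputs a feasible policy. Thus Corollary 5 does not extend to two constraints.

## 7. Conclusions and Future Work

In the model of Chow et al., percentile-constrained problems can be learned to global optimality. On generic instances, eventual exact feasibility costs precisely $\kappa\sqrt{2\log\log k/k}$ in the limit superior. Three questions remain open: whether a model-free gradient method can attain $\kappa$, what the on-policy constant is when the optimum is not unique, and how long the asymptotic regime takes to begin.

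## Appendix A. Convergence of the Plug-in Algorithm

Constants in $O(\cdot)$ may depend on the instance. In almost-sure statements they may also depend on the sample path.

### A.1 Generic Regularity (Proof of Lemma 3)

We use three facts about globally subanalytic sets and maps (van den Dries and Miller, 1996).

- **(F1)** They include semialgebraic sets and compact subanalytic sets, and they are closed under first-order definitions.
- **(F2)** The boundary of such a set in $\mathbb R^n$ has dimension less than $n$. Such a map on an open subset of $\mathbb R^n$ is $C^2$ outside a relatively closed subanalytic set of dimension less than $n$. These exceptional sets are null, and finite when $n=1$.
- **(F3)** Such a function of one variable that tends to zero as $t\downarrow0$ is $O(t^a)$ for some $a>0$.

By (F1), the feasible instances, $v$, $Z^*$, $\mathcal D$, $\lambda$ and $K$ are subanalytic. Where $v$ is differentiable, select the lexicographically first minimizer of $K$. It exists because the minimizers form a nonempty compact set. Elsewhere, select the lexicographically first point of $Z^*\times\mathcal D$. By (F1), this efficient planner is subanalytic.

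For the remaining claims, apply (F2) to the set of feasible instances, to $v$, to the planner, and to $v(P,\cdot)$. ∎

### A.2 A Joint Law of the Iterated Logarithm

For any learner, let $p_j\in\mathcal D(P)$ be the occupancy of the behavior policy in episode $j$, conditional on the past. Azuma's inequality and the Borel–Cantelli lemma give, almost surely,

$$N_k(e)-\sum_{j\le k}p_j(e)=O(k^{2/3}).\tag{4}$$

The uniform policy visits every pair with positive probability. Algorithm 1 therefore satisfies, almost surely,

$$\liminf_{k\to\infty}\frac{N_k(e)\log k}{k}>0\quad\text{for every }e.\tag{5}$$

**Lemma 8.** *Under (5), almost surely $|\hat P-P|_{P,\hat d}\le r_k$ for all large $k$.*

*Proof.* To a transition from $e$ to $y'$, associate the vector with coordinates $(\mathbf 1\{y'=y\}-P_{e,y})/\sqrt{P_{e,y}}$. It is bounded and centered, and its covariance is at most the identity. Let $S_e(N)$ be the sum of these vectors over the first $N$ visits to $e$. If $\bar P$ is the unsmoothed empirical kernel, then for large $k$

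$$k\,|\bar P-P|^2_{P,\hat d}=\sum_e\frac{|S_e(N_k(e))|^2}{N_k(e)}.\tag{6}$$

Put $n_j=\exp(j/\log j)$ for $j\ge3$, so that $n_j/n_{j-1}=1+O(1/\log j)$. Call an index vector $(j_e)$ with maximum $j$ *admissible* if $n_{j_e}\ge n_j/(\log n_j)^2$ for all $e$. This forces $j-j_e=O(\log^2j)$. So there are $(\log j)^{O(1)}$ admissible vectors with maximum $j$.

Take a net of mesh $1/\log j$ on the unit sphere of arrays. It has $(\log j)^{O(1)}$ points. For an admissible vector and a net point $h=(h_e)$, consider

$$M=\sum_e\frac{\big\langle h_e,\ S_e(\min\{N(e),\lfloor n_{j_e}\rfloor\})\big\rangle}{\sqrt{n_{j_e}}},$$

where $N(e)$ is the running count. Indexed by transitions, $M$ is a martingale. Its predictable quadratic variation is at most $\sum_e|h_e|^2=1$, and its increments are at most $b_j=O(\log n_j/\sqrt{n_j})$.

Freedman's inequality (1975) gives $\mathbb P(\sup M\ge t)\le\exp(-t^2/(2+2b_jt))$. For $t_j^2=2\log j+\frac12\sqrt{\log j}$, this bound is $O(j^{-1}e^{-\sqrt{\log j}/4})$. It remains summable after multiplication by $(\log j)^{O(1)}$. Hence, almost surely, for all large $j$ every such martingale stays below $t_j$.

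Given a large $k$, choose $j_e$ with $n_{j_e-1}<N_k(e)\le n_{j_e}$. By (5), this vector is admissible, and its maximum satisfies $\log j=\ell_k+O(\log\ell_k)$. Passing from the net to the sphere, and from $n_{j_e}$ to $N_k(e)$, bounds (6) by

$$t_j^2\big(1+O(1/\log j)\big)=2\ell_k+\tfrac12\sqrt{\ell_k}+O(\log\ell_k).$$

Finally, $\sqrt k\,|\hat P-\bar P|_{P,\hat d}=O(\sqrt{\log k/k})$, which fits in the remaining slack. ∎

### A.3 Proof of Theorem 4

Put $\delta_k=\log k/\sqrt k$. We work on the probability-one event where (4), (5) and Lemma 8 hold, and take $k$ large.

**Step 1 (Certificates).** By (5), $\|g\|_{P,\hat d}=O(\sqrt{\log k})\,|g|$ for every array $g$. By (5) and Lemma 8, $|\hat P-P|=O(\delta_k)$. Replacing $P$ by $\hat P$ therefore changes $\|g\|_{P,\hat d}$ by a factor $1+O(\delta_k)$. Uniformly in $z$, it follows that $w(z)=O(\delta_k)$, and that $V$ and $H$ under $\hat P$ and $P$ differ by $O(\delta_k)$.

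Taylor's theorem, (1) and Lemma 8 give, uniformly in $z$,

$$H_i(z,P)\le H_i(z,\hat P)+r_k\|g_i(z,\hat P)\|_{\hat P,\hat d}+O(\delta_k^2)\le H_i(z,\hat P)+w_i(z).$$

The last inequality uses $\delta_k^2=o(k^{-2/3})$. So every certified point is feasible.

**Step 2 (Global convergence).** An optimal policy is feasible for $(\hat P,\beta+k^{-1/3}\mathbf 1)$. Thus $z^3$ exists, and its estimated cost is at most $v(P,\beta)+O(\delta_k)$. Whichever candidate is output,

$$R(\mu_k,P)\le\beta+o(1),\qquad V(\mu_k,P)\le v(P,\beta)+o(1).$$

By continuity, every limit point of $\mu_k$ is optimal. Compactness gives (a).

**Step 3 (Exact feasibility).** Compactness gives $v(P,\beta+t\mathbf 1)\to v(P,\beta)$ as $t\downarrow0$. At a stable instance, (F3) then yields

$$v(P,\beta-t\mathbf 1)-v(P,\beta+t\mathbf 1)=O(t^a)$$

for some $a>0$. Take $t=k^{-1/3}$. By Step 1, $z^2$ exists and

$$v(\hat P,\beta-t\mathbf 1)-v(\hat P,\beta+t\mathbf 1)\le v(P,\beta-2t\mathbf 1)-v(P,\beta+2t\mathbf 1)+O(\delta_k)\le\frac1{\log k}.$$

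Also $z^2$ is certified, because $w_i(z^2)=O(\delta_k)\le t$. Hence the output is certified, which proves (b).

**Step 4 (Selection at a regular instance).** Let $b^1=\beta-w(z^0)-k^{-2/3}\mathbf 1$, so that $b^1-\beta=O(\delta_k)$. The planner is $C^1$, and its thresholds take finitely many values. Hence $z^0$ and $z^1$ both have thresholds $\nu^*$, and both lie within $O(\delta_k)$ of $z^*$. Writing $g_i^*=g_i(z^*,P)$, we get

$$w_i(z^j)=r_k\|g_i^*\|_{P,\hat d}+k^{-2/3}+O(\delta_k^2),\qquad j=0,1.\tag{7}$$

Therefore $H(z^1,\hat P)\le b^1\le\beta-w(z^1)$, and $z^1$ is certified. It passes the cost test because $v$ is locally Lipschitz. So $\mu_k$ is the policy of $z^1$, it is feasible, and $\mu_k\to\mu^*$.

**Step 5 (Rate).** Since $V(\mu_k,\hat P)=v(\hat P,b^1)$, Taylor's theorem gives

$$\begin{aligned}V(\mu_k,P)-v(P,\beta)&=\big[V(\mu_k,P)-V(\mu_k,\hat P)\big]+\big[v(\hat P,b^1)-v(P,\beta)\big]\\&=\big\langle\nabla_Pv-\nabla_PV(\mu^*,P),\ \hat P-P\big\rangle+\langle\lambda,\beta-b^1\rangle+O(\delta_k^2).\end{aligned}$$

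By (3), (1) and Lemma 8, the first inner product is at most $r_k\|\sum_i\lambda_ig_i^*\|_{P,\hat d}$. Applying (7) to the second gives

$$V(\mu_k,P)-v(P,\beta)\le r_kK(z^*,\hat d)+O(k^{-2/3}).\tag{8}$$

We have $d(\hat P,\beta)\to d^*$, and occupancies are Lipschitz in the kernel, uniformly over policies. Hence $p_k\to d^*$, and (4) gives $\hat d\to d^*$.

If $K(z^*,d^*)=\infty$, there is nothing to prove. Otherwise, every variance in $K$ that belongs to a pair with $d^*_e=0$ vanishes, so $K(z^*,\hat d)\to K(z^*,d^*)$. Dividing (8) by $\varphi_k$ proves (c). ∎

### A.4 Proof of Corollary 5

At a stable instance, Step 3 shows that the fallback is eventually never used. So suppose the instance is unstable, and take $(\mu,\nu)\in Z^*$.

If some policy had $H_{1,\nu}<\beta$, mixing a small amount of it into $\mu$ would prove stability. Hence every policy has $H_{1,\nu}\ge\beta$. Write $\mu$ as a mixture of deterministic policies. Every component then has $H_{1,\nu}=\beta$, so the cheapest component is feasible and optimal.

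There are finitely many deterministic policies. The relaxed test therefore eventually admits exactly the feasible ones, and the fallback is eventually optimal. The other possible outputs are certified and satisfy the bounds in Step 2. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 6

Fix $\beta$ and put $d_k=N_k/k$. For $c>0$, let $A_c$ be the event that, for all large $k$, the policy $\mu_k$ is feasible and $V(\mu_k,P)-v(P,\beta)\le c\varphi_k$.

Let $v$ be finite and $C^1$ near $(P_0,\beta)$, and let $0<c<\kappa(P_0,\beta)$. We find an open ball $U$ around $P_0$ such that $\mathbb P_P(A_c)=0$ for almost every $P\in U$. This suffices, because for each rational $c$ countably many of these balls cover all such $P_0$.

**Step 1 (Localization).** Let $\lambda=\lambda(P_0,\beta)$, $I=\{i:\lambda_i>0\}$ and $I_0=I\cup\{0\}$. For $\mu\in\Pi$, let $z_\mu$ use the smallest thresholds that attain $R_i(\mu,P_0)$. For $i\in I$, define

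$$\begin{aligned}f_i(\mu,P)&=\lambda_i\big(R_i(\mu,P)-\beta_i\big),&a_i(\mu)&=\lambda_ig_i(z_\mu,P_0),&\tau_i&=0,\\ f_0(\mu,P)&=V(\mu,P)-v(P,\beta),&a_0(\mu)&=-\textstyle\sum_{i\in I}a_i(\mu),&\tau_0&=c.\end{aligned}$$

Choose $c'\in(c,\kappa)$, $\rho\in(c/c',1)$ and $\delta>0$ with $c+(q+2)\delta\le\rho c'$. There exist $\eta>0$ and an open neighborhood $O$ of $\mathrm{Opt}(P_0,\beta)$ in $\Pi$ such that

$$\sum_{i\in I_0}\|a_i(\mu)\|_{P_0,\,d+\eta\mathbf 1}\ge c'\quad\text{whenever }\mu\in O,\ d\ge0,\ \mathrm{dist}(d,\mathcal D(P_0))\le\eta.\tag{9}$$

Otherwise, compactness and lower semicontinuity would give a point of $Z^*\times\mathcal D(P_0)$ with $K\le c'<\kappa$.

Next choose $\varepsilon\in(0,1)$ so small that

$$c/(1-\varepsilon)\le c+\delta,\qquad \varepsilon\le\delta\sqrt\eta/2,\qquad (1+\varepsilon)\rho^2<1.$$

Shrink $O$, and choose $t_0>0$ and a ball $U'$ around $P_0$ with closure in $\mathcal P$, so that the following hold for $P,P'\in U'$. First, $P_0\le(1+\varepsilon)P$ entrywise. Second, $f_i(\mu,\cdot)$ is $L$-Lipschitz for a constant $L$ common to all $\mu\in\Pi$. Third,

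$$\big|f_i(\mu,P')-f_i(\mu,P)-\langle a_i(\mu),P'-P\rangle\big|\le\varepsilon|P'-P|\qquad(\mu\in O,\ i\in I_0),\tag{10}$$

$$v(P,\beta-t)-v(P,\beta)\ge(1-\varepsilon)\sum_{i\in I}\lambda_it_i\qquad(t\in[0,t_0]^I).\tag{11}$$

In (11), $t$ is zero outside $I$, and the inequality follows from the continuity of $\nabla_\beta v$.

To justify (10), note that along a segment $R_i(\mu,\cdot)$ is a minimum of finitely many polynomials. Its derivative is almost everywhere that of a polynomial attaining the minimum. Let $\mu^n\to\mu\in\mathrm{Opt}(P_0,\beta)$ and $P^n\to P_0$. Along a subsequence, the thresholds attaining the minimum at $(\mu^n,P^n)$ and at $(\mu^n,P_0)$ are constant. Both attain it at $(\mu,P_0)$, so by Lemma 1 their gradients agree in the limit for $i\in I$. For $i=0$, identity (3) gives $\nabla_Pf_0(\mu^n,P^n)-a_0(\mu^n)\to0$. Compactness makes these limits uniform, and integrating along the segment gives (10).

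Finally, take a smaller concentric ball $U$ such that, for $P\in U$, $\mathrm{Opt}(P,\beta)\subset O$ and $\mathcal D(P)$ lies within $\eta/2$ of $\mathcal D(P_0)$. This is possible by compactness and the continuity of $v$.

Call time $k$ *good* if

$$\mu_k\text{ is feasible},\qquad f_0(\mu_k,P)\le c\varphi_k,\qquad \mu_k\in O,\qquad \mathrm{dist}(d_k,\mathcal D(P_0))\le\eta.$$

On $A_c$, all limit points of $\mu_k$ are optimal. By (4) and the convexity of $\mathcal D(P)$, it follows that for $P\in U$ all large times are good, almost surely on $A_c$.

**Step 2 (A nearby kernel under which the output fails).** Let $P\in U$ and let $k$ be a large good time. The slacks $s_i=\tau_i\varphi_k-f_i(\mu_k,P)$, for $i\in I_0$, are nonnegative.

For $i\in I$, put $t_i=\min\{t_0,\ \beta_i-R_i(\mu_k,P)\}$. The policy $\mu_k$ is feasible for the budget $\beta-t$, so (11) gives

$$(1-\varepsilon)\sum_{i\in I}\lambda_it_i\le f_0(\mu_k,P)\le c\varphi_k.$$

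For large $k$ this forces $t_i<t_0$, and hence $s_i=\lambda_it_i$. Therefore

$$\sum_{i\in I_0}s_i\le c\varphi_k-f_0+\frac{f_0}{1-\varepsilon}\le\frac{c\varphi_k}{1-\varepsilon}\le(c+\delta)\varphi_k.$$

Put $\sigma_i=\|a_i(\mu_k)\|_{P_0,\,d_k+\eta\mathbf 1}$. By (9) and the choice of $\delta$, we have $\sum_{i\in I_0}(s_i+\delta\varphi_k)\le\rho\varphi_k\sum_{i\in I_0}\sigma_i$. So some $i\in I_0$ satisfies

$$s_i+\delta\varphi_k\le\rho\sigma_i\varphi_k.\tag{12}$$

For each $i\in I_0$ with $\sigma_i>0$, the equality case of (1) gives a tangent vector $u^i$ with

$$|u^i|_{P_0,\,d_k+\eta\mathbf 1}=\rho\varphi_k,\qquad\langle a_i(\mu_k),u^i\rangle=\rho\sigma_i\varphi_k.$$

If $\sigma_i=0$, set $u^i=0$. In both cases $|u^i|\le\varphi_k/\sqrt\eta$. These vectors depend on the data and on $P_0$, but not on $P$.

For large $k$ we have $P+u^i\in U'$. For the index in (12), inequality (10) then gives

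$$f_i(\mu_k,P+u^i)\ge(\tau_i+\delta/2)\varphi_k.\tag{13}$$

**Step 3 (Likelihood ratio).** Let $E_{e,y}=N_k(e,y)-N_k(e)P_{e,y}$. As $k$ varies, this is a martingale with variance at most $k$. So the event

$$B_k=\Big\{\max_{e,y}|E_{e,y}|\le\sqrt k\,\ell_k^{1/4}\Big\}$$

has probability tending to one, uniformly in $P$.

Let $u=u^i$. Its rows sum to zero, and $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$. On $B_k$, the log-likelihood ratio of $P+u$ to $P$ therefore satisfies

$$\begin{aligned}\sum_{e,y}N_k(e,y)\log\Big(1+\frac{u_{e,y}}{P_{e,y}}\Big)&\ge\sum_{e,y}\frac{E_{e,y}u_{e,y}}{P_{e,y}}-\frac k2|u|^2_{P,d_k}-o(1)\\&\ge-O(\ell_k^{3/4})-(1+\varepsilon)\rho^2\ell_k.\end{aligned}$$

These estimates are uniform over $P\in U$ and over the data in $B_k$. At the times $k_j=j!$ we have $\ell_{k_j}\sim\log j$. Since $(1+\varepsilon)\rho^2<1$, the likelihood ratio is at least $1/j$ for all large $j$.

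**Step 4 (Counting first alarms).** Let $Q$ be the finite measure that draws $P$ from Lebesgue measure on $U'$ and then runs the learner under $P$. Say that there is an *alarm* at time $k$ if $f_i(\mu_k,P)\ge(\tau_i+\delta/2)\varphi_k$ for some $i\in I_0$.

Fix a large $j_0$. Let $F_j$ be the event that the first alarm among the times $k_{j_0},k_{j_0+1},\dots$ occurs at $k_j$. These events are disjoint, so $\sum_jQ(F_j)<\infty$.

Let $G_j$ be the event that $P\in U$, all times from $k_{j_0}$ to $k_j$ are good, and $B_{k_j}$ holds. Both $F_j$ and $G_j$ depend only on $P$ and on the record $\omega$ of the first $k_j$ episodes, including the learner's random seed.

Let $(P,\omega)\in G_j$, and form the vectors $u^i(\omega)$ at time $k_j$. By (13), for some $i$ the pair $(P+u^i,\omega)$ has an alarm at $k_j$. It has none at an earlier time $k_{j'}$ with $j'\ge j_0$. Indeed, that time is good for $P$, and the shift changes each of the functions $f$ by at most

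$$L\varphi_{k_j}/\sqrt\eta<\delta\varphi_{k_{j'}}/2.$$

This holds for large $j_0$ because $\varphi_{k_j}/\varphi_{k_{j-1}}\to0$. Thus $(P+u^i(\omega),\omega)\in F_j$.

Under $P$, the record $\omega$ has density $\prod_{e,y}P_{e,y}^{N_{k_j}(e,y)}$ with respect to a measure that does not depend on $P$. For fixed $\omega$, the map $P\mapsto P+u^i(\omega)$ is a translation, so it preserves Lebesgue measure. Step 3 and Fubini's theorem now give

$$Q\big(G_j\cap\{(P+u^i,\omega)\in F_j\}\big)\le j\,Q(F_j).$$

Summing over $i\in I_0$ yields $Q(F_j)\ge Q(G_j)/((q+1)j)$.

Let $G$ be the event that $P\in U$ and all times from $k_{j_0}$ on are good. Then $\liminf_jQ(G_j)\ge Q(G)$. The harmonic series diverges, so $Q(G)=0$. Taking the union over large $j_0$ shows that $\int_U\mathbb P_P(A_c)\,dP=0$. ∎

### B.2 Proof of Theorem 7

By compactness, the numbers $\mu(\xi)$ are bounded away from zero on $\Pi$. Hence (4) implies (5) without forced exploration, and Appendix A applies up to (8). At a regular instance $\mu_k\to\mu^*$, so (4) gives $\hat d\to d^{\mu^*}$. Dividing (8) by $\varphi_k$ proves the upper bound.

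For the converse, let $\mu^*$ be the unique optimal policy at $P_0$. Appendix B.1 uses $\mathcal D(P_0)$ in only two places: in (9), and to show that $d_k$ is eventually within $\eta$ of it. Replace it by the single point $d^{\mu^*}$, computed under $P_0$.

By Lemma 1, $K(z,d^{\mu^*})$ is the same for all $z\in Z^*$, so (9) holds with this constant in place of $\kappa$. On $A_c$, the executed policies eventually lie in $O$. We may take $O$ and $U$ so small that every policy in $O$, under every kernel in $U$, has occupancy within $\eta/2$ of $d^{\mu^*}$. Then (4) shows that $d_k$ is eventually within $\eta$ of $d^{\mu^*}$. The rest of the proof is unchanged. ∎
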